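# A Cube-Root Law for Learning Shared Invariances from Noisy Tasks in a Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study hierarchies of tasks whose labels are a conjunction of shared factors and a private factor. The known guarantee for learning a shared factor from pooled samples assumes that its optimality is preserved when the private factor is added. We remove this assumption and determine the minimax error up to an absolute constant, for every depth and in the presence of label noise. At a constant noise rate, a shared factor of VC-dimension $d$ takes $\Theta(d\,\epsilon^{-3}\log(1/\epsilon))$ examples in total. A cascade of weighted ERM calls attains this with a single example per task. Larger tasks do not reduce the total until they are nearly large enough to learn their own private factors.

## 1. Introduction

We analyze how many examples are needed to learn the structure shared by a hierarchy of classification tasks. Only the total number of examples at each level is counted, so a task may contribute far too little data to be learnt by itself.

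Most multi-task guarantees ask for more from each task. The bounds of Baxter [3] and of Ben-David and Borbely [4] require per-task samples which grow with the complexity of the private part. Aliakbarpour et al. [1] and Alon et al. [2] treat smaller, noise-free tasks, provided that they can certify a wrong representation to be wrong. Hanneke and Kpotufe [8] analyze pooling when all tasks have the same optimal classifier.

Our starting point is the cascade of [9]. Its Theorem 2 states that pooled ERM learns a shared transformation from $\tilde O(d/\epsilon)$ examples, under two assumptions. *Transformation-independence* says that the classifier is a product of a shared and a private factor. *Optimality-preservation* says, in effect, that the pooled excess error controls the excess error of the individual tasks.

We keep the product form and drop the second assumption. Suppose level $l$ has VC-dimension $d_l$ and $m_l$ examples, the noise rate is $\eta$, and the model is misspecified by $\beta$. We show that the minimax excess error is of order

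$$\rho=\min\Big\{1,\ \sqrt{\beta+\Gamma}+(\eta\Gamma)^{1/3}\Big\},\qquad \Gamma=\sum_{l=1}^L\gamma_l,\qquad \gamma_l=\frac{d_l\ln(em_l/d_l)}{m_l}. \tag{1}$$

The constants do not depend on the depth, the number of tasks or the private class. We also show that the rate $\tilde O(d/\epsilon)$ cannot be retained: it fails in the product model even with optimality-preservation and without noise. What restores it is task size, and we locate the threshold up to a logarithm.

Our method has two close relatives outside multi-task learning. The first is selective classification under covariate shift. We borrow the greedy removal of regions from Goldwasser et al. [7] (see also [10]), whose square-root bounds are the counterpart of the term $\sqrt{\beta+\Gamma}$ for one level. Goel et al. [6] prove a $d/\epsilon^3$ lower bound for proper selective learners of stochastic policies. The second is multi-group learning [11, 13]. A guarantee of order $\sqrt{\gamma\,\mu(C)}$ on each group $C$ of mass $\mu(C)$, applied directly, gives only $\gamma^{1/4}$ here. We reach $\gamma^{1/3}$ by making the estimation error shrink with the part of $C$ that has not yet been removed. Our main contributions are the cube-root term, the exact way in which the levels combine, and the threshold in task size.

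Section 2 describes the model and Section 3 the algorithm. Section 4 proves the upper bound. Section 5 proves the lower bounds and treats task size.

## 2. Factored Task Hierarchies

### 2.1. Background

Tasks are distributions $P_i$ on $\mathcal X\times\{0,1\}$. The target is $P=P_1$, with marginal $\mu$, regression function $r(x)=P(y=1\mid x)$ and error $Er(h)=P(h(x)\ne y)$. Following [4], task $i$ is *$\mathcal F$-related* to the target if for some $f\in\mathcal F$ we have $(f(x),y)\sim P$ whenever $(x,y)\sim P_i$. We write $\lesssim$ for inequality up to an absolute constant, and make the usual measurability assumptions.

In [9] the product form reads $h\circ g\circ f=(h\circ g)(h\circ f)$ for all $g$ in a group $\mathcal G$. For bijections this is degenerate. It gives $h\circ g\circ f\le h\circ f$, hence $h\circ g\le h$, and applying this to $g^{-1}$ gives $h\circ g=h$. We therefore let the shared factor $a$ and the private factor $b$ come from separate classes.

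In this notation, and with sums over tasks read as averages, the strong form of optimality-preservation in [9] becomes

$$0\le Er(ab^*)-Er(a^*b^*)\le 2\big(Er(a)-Er(a^*)\big)\quad\text{for all shared factors }a, \tag{2}$$

where $a^*$ and $b^*$ are the optimal factors. We do not assume (2).

### 2.2. Hierarchical Setting

**Definition 1** A *factored hierarchy* consists of task sets $\mathcal T_1\supseteq\dots\supseteq\mathcal T_L\ni1$, groups $\mathcal F_1\supseteq\dots\supseteq\mathcal F_L$ of bijections of $\mathcal X$, and binary classes $\mathcal A_1,\dots,\mathcal A_L,\mathcal B$, such that:

1. Every task in $\mathcal T_l$ is $\mathcal F_l$-related to the target.
2. $\mathcal A_l$ has VC-dimension at most $d_l$, and $a\circ f=a$ for all $a\in\mathcal A_l$ and $f\in\mathcal F_l$.
3. $\mathcal B$ is closed under composition with $\mathcal F_L$.

For example, split the coordinates of Euclidean space into $L+1$ sets, and let $\mathcal F_l$ shift and scale all sets after the $l$-th. A rectangle is then a product $a_1\cdots a_Lb$. The coordinates may be arbitrarily dependent.

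The learner receives independent examples, a fixed number from each task. The tasks of $\mathcal T_l$ supply $m_l\ge2$ examples in total, and $1\le d_l\le m_l$.

### 2.3. Noise Model

Fix reference factors $a_l^*\in\mathcal A_l$ and put $a^*=\prod_la_l^*$.

**Definition 2** Let $\eta\in[0,1/2]$ and $\nu(E)=\int_E(r-\eta)\,d\mu$. The target satisfies the *$(\eta,\beta)$-condition* if

$$r\ge\eta\ \text{ almost everywhere}\qquad\text{and}\qquad\sum_l\nu(\{a_l^*=0\})\le\beta .$$

In particular, $\nu$ is a nonnegative measure. Under *random classification noise*, the label is $a^*b^*(x)$ for some $b^*\in\mathcal B$, flipped independently with probability $\eta$. The condition then holds with $\beta=0$. With $\eta=0$ it holds for every distribution, taking $\beta$ to be the sum of the false negative masses of the $a_l^*$.

As in [9], a shared factor is judged by its best private completion:

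$$\Delta(a)=\inf_{b\in\mathcal B}Er(ab)-\inf_{b\in\mathcal B}Er(a^*b).$$

A *learner* is any rule, possibly randomized, which outputs an $\mathcal F_L$-invariant classifier $\hat a$. If $\mathcal B$ is the orbit of $b$, then the first term of $\Delta(\hat a)$ is the orbit error $Er([\hat ab]_{\sim_{\mathcal F_L}})$ of [4, 9].

Once (2) is dropped, outputs outside the class must be allowed. Take points $(u,z)\in\{1,2,3\}\times\{0,1\}$, factors $a_j=\mathbf 1[u\ne j]$ for $j=1,2$, and $\mathcal B=\{z,1-z\}$. Let $u$ be uniform, let $b^*=1$ exactly when $u\in\{j,3\}$, and let $y=a_jb^*$. If each task gives one example and flips $z$ at random, the data are independent of $j$. The wrong factor has $\Delta=1/3$.

## 3. Pruning Cascade Algorithm

The algorithm maintains the set $K$ of accepted points and shrinks it with one operation. It has parameters $\eta$ and $\lambda,\delta\in(0,1]$. For a sample $S$ of size $n$, let $\hat\mu$ be the empirical marginal and let $\hat\nu(E)=\frac1n\sum_{(x,y)\in S}(y-\eta)\mathbf 1[x\in E]$.

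**Prune$(K_0,\mathcal C,S,\alpha)$:** This operation removes sets of the family $\mathcal C$ whose new mass pays for their excess of positive labels. The gain of a set is measured in the current $K$. Its cost is always measured in the initial $K_0$.

1. Put $K=K_0$, $\tau=768\,\alpha(\eta+\lambda)/\lambda$, and
$$\mathrm{cost}(C)=\hat\nu(C\cap K_0)+\tfrac{\lambda}{32}\hat\mu(C\cap K_0)+\tau .$$
2. Repeat at most $\lceil2\lambda/\tau\rceil$ times:
   - Find $C\in\mathcal C$ maximizing $\lambda\hat\mu(C\cap K)-\mathrm{cost}(C)$.
   - If the maximum is positive, replace $K$ by $K\setminus C$. Otherwise stop.
3. Return $K$.

Up to an additive constant, the objective is a weighted count of the sample points in $C$. Each iteration is thus one weighted ERM call.

The cascade treats levels with comparable sample sizes together. For $N=2^J$ with $J\ge0$, define

$$I_N=\{l:2N\le m_l<4N\},\qquad D_N=\sum_{l\in I_N}d_l\ln\frac{em_l}{d_l},\qquad \mathcal C_N=\Big\{\bigcup_{l\in I_N}\{a_l=0\}:a_l\in\mathcal A_l\Big\}.$$

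If $m_l\ge2m_{l+1}$ for all $l$, each nonempty block $I_N$ is a single level.

**Definition 3** The *pruning cascade* is the following learner.

1. Number the examples so that, for each $l$, the first $m_l$ come from $\mathcal T_l$. Put $K=\mathcal X$.
2. For each nonempty $I_N$, in decreasing order of $N=2^J$, and for $j=J,J-1,\dots,1$:
   - Let $S$ consist of the next $n_j=N/2^j$ unused examples among those numbered $N+1,\dots,2N$.
   - Put $\alpha_j=4\big(2D_N+\ln(40/\delta)+j\big)/n_j$.
   - Replace $K$ by Prune$(K,\mathcal C_N,S,\alpha_j)$.
3. Output $\hat a=\mathbf 1_K$.

Each run of Prune makes at most $\lceil 2\lambda/\tau\rceil\le n_j$ ERM calls, so the cascade makes at most $m_1$.

## 4. Generalization Analysis

### 4.1. A Single Pruning Step

Let $\Pi_{\mathcal E}$ be the growth function of a family of events $\mathcal E$, and let $\hat P$ be the empirical measure of $n$ i.i.d. draws from $P$. We use the relative deviation bounds of Vapnik and Chervonenkis [5, Theorem 5.1]. They state that each of the events

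$$\exists E\in\mathcal E:\ P(E)-\hat P(E)>\sqrt{\alpha P(E)},\qquad\quad \exists E\in\mathcal E:\ \hat P(E)-P(E)>\sqrt{\alpha\hat P(E)}$$

has probability at most $4\Pi_{\mathcal E}(2n)e^{-n\alpha/4}$.

**Lemma 1** With probability at least $1-8\Pi_{\mathcal E}(2n)e^{-n\alpha/4}$, for all $E\in\mathcal E$ and $\kappa\in(0,1]$,
$$|P(E)-\hat P(E)|\le\kappa\min\{P(E),\hat P(E)\}+\alpha/\kappa .$$

**Proof** Let $x$ be the left side and $p$ the minimum. Outside the two events, $x\le\sqrt{\alpha(p+x)}\le\frac\kappa2(p+x)+\frac\alpha{2\kappa}$. Rearrange, using $\kappa\le1$. □

**Lemma 2** Fix $K_0$ and $C^*\in\mathcal C$, and suppose $r\ge\eta$. Let $S\sim P^n$, let $K$ be the output of Prune, and put $W=K_0\setminus K$ and $\omega=\Pi_{\mathcal C}(2n)e^{-n\alpha/4}$. With probability at least $1-40\omega$,

$$\nu(W)\le4\lambda\mu(W), \tag{3}$$

$$\mu(C^*\cap K)\le\tfrac14\mu(C^*\cap K_0)+\frac{3\nu(C^*)+5\tau}{\lambda}+\lambda\mu(W). \tag{4}$$

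**Proof** We may assume $\omega\le1/2$. For every $T\ge1$, apply Lemma 1 with parameter $T\alpha$ to the two families

$$\{K_0\cap(C_1\cup\dots\cup C_T)\},\qquad\{(C^*\cap K_0)\setminus(C_1\cup\dots\cup C_T)\},$$

where the $C_i$ range over $\mathcal C$. Both have growth function at most $\Pi_{\mathcal C}^T$. Apply it also, with parameter $\alpha$, to the events $(C\cap K_0)\times\{1\}$. The total failure probability is at most $16\sum_{T\ge1}\omega^T+8\omega\le40\omega$. Assume that no failure occurs.

*Costs.* Let $E=C\cap K_0$ and $\kappa=\lambda/(128(\eta+\lambda))$, so that $\kappa\eta\le\lambda/128$ and $\tau=6\alpha/\kappa$. We have $P(E\times\{1\})=\nu(E)+\eta\mu(E)$ and $\mu(E)\le2\hat\mu(E)+\alpha$. Therefore

$$|\hat\nu(E)-\nu(E)|\le\kappa\nu(E)+2\kappa\eta\mu(E)+\frac{2\alpha}\kappa\le\frac{\nu(E)}2+\frac\lambda{32}\hat\mu(E)+\frac\tau2 .$$

Together with $\hat\mu(E)\le2\mu(E)+\alpha$, this gives

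$$\tfrac12\big(\nu(E)+\tau\big)\le\mathrm{cost}(C)\le\tfrac32\nu(E)+\tfrac\lambda8\mu(E)+2\tau . \tag{5}$$

*Removed sets.* Suppose $T$ sets are removed. Their gains $\lambda\hat\mu(C\cap K)$ sum to $\lambda\hat\mu(W)\le\lambda$, and each gain exceeds the corresponding cost. By (5), $T<2\lambda/\tau$, so the loop ends through its stopping rule. Since $\nu$ is subadditive, (5) also gives

$$\nu(W)+T\tau\le2\lambda\hat\mu(W)\le4\lambda\mu(W)+2\lambda T\alpha\le4\lambda\mu(W)+T\tau/2 .$$

This proves (3). It also shows $T\tau\le8\lambda\mu(W)$, and hence $T\alpha\le\lambda\mu(W)$.

*The surviving part of $C^*$.* At termination $\lambda\hat\mu(C^*\cap K)\le\mathrm{cost}(C^*)$. Hence

$$\mu(C^*\cap K)\le2\hat\mu(C^*\cap K)+(T+1)\alpha\le\frac2\lambda\mathrm{cost}(C^*)+\lambda\mu(W)+\alpha .$$

Now (4) follows from (5) and $\alpha\le\tau/\lambda$. □

### 4.2. The Whole Cascade

The terms involving $\mu(W)$ charge each step for the mass that it removes. A point is removed at most once, so these charges do not grow with the depth. Put $\Gamma_\delta=\Gamma+\ln(1/\delta)/m_L$.

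**Theorem 1** Consider a factored hierarchy satisfying the $(\eta,\beta)$-condition. With probability at least $1-\delta\min\{1,\Gamma\}$, the output of the pruning cascade satisfies, simultaneously for all classifiers $b$,

$$Er(\hat ab)-Er(a^*b)\ \lesssim\ \lambda+\frac\beta\lambda+\frac{(\eta+\lambda)\Gamma_\delta}{\lambda^2}. \tag{6}$$

In particular, the choice $\delta=1$, $\lambda=\rho$ gives $\mathbb E\,\Delta(\hat a)\lesssim\rho$.

**Proof** If $\Gamma\ge1$ the claim is trivial, so assume $\Gamma<1$.

Consider a step in block $I_N$, and let $l$ be the last level of this block. Condition on the examples used earlier. All sets appearing in the step are built from $\mathcal A_1,\dots,\mathcal A_l$, so they are $\mathcal F_l$-invariant. The examples of the step are fresh, and they come from $\mathcal T_l$ because $2N\le m_l$. Each can be mapped by an element of $\mathcal F_l$ to a draw from $P$, without changing its membership in any of these sets. Lemma 2 therefore applies, with $C^*=C_N^*=\bigcup_{l'\in I_N}\{a_{l'}^*=0\}$.

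By Sauer's lemma $\Pi_{\mathcal C_N}(2n_j)\le e^{D_N}$, so the step fails with probability at most $\delta e^{-D_N-j}$. We have $e^{-D_N}\le\gamma_l$. Summing over steps and blocks, the failure probability is at most $\delta\Gamma$.

Suppose no step fails, and let $K$ be the final set. The removed sets are disjoint, so (3) gives

$$\nu(\mathcal X\setminus K)\le4\lambda . \tag{7}$$

Let $W_N$ be the set removed during block $I_N$. We unroll (4) over $j=J,\dots,1$, and use that $K$ only shrinks afterwards:

$$\mu(C_N^*\cap K)\le4^{-J}+\frac{4\nu(C_N^*)}\lambda+\lambda\mu(W_N)+\frac{3840(\eta+\lambda)}{\lambda^2}\sum_{j=1}^J4^{1-j}\alpha_j .$$

Here $4^{-J}\le1/N$, and the last sum is at most $16\big(2D_N+\ln(40/\delta)+2\big)/N$. Over the nonempty blocks,

$$\sum_N\frac{D_N}N\le4\Gamma,\qquad\sum_N\frac1N\le\frac8{m_L}\le8\Gamma,\qquad\sum_N\nu(C_N^*)\le\beta,\qquad\sum_N\mu(W_N)\le1 .$$

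Thus $\mu(K\cap\{a^*=0\})$ is at most a constant times the right side of (6). Finally, $\max\{2r-1,0\}\le2(r-\eta)$, so for every $b$,

$$Er(\hat ab)-Er(a^*b)=\int b\,(\hat a-a^*)(1-2r)\,d\mu\le\mu(K\cap\{a^*=0\})+2\nu(\mathcal X\setminus K).$$

With (7), this proves (6).

For the last claim we may assume $\rho<1$. With $\delta=1$ and $\lambda=\rho$, the right side of (6) is $O(\rho)$ and the failure probability is at most $\Gamma\le\rho$. □

For one level and $\beta=0$, excess error $\epsilon\le1/2$ is therefore reached with

$$m=O\Big(\frac{\eta+\epsilon}{\epsilon^3}\Big(d\ln\frac1\epsilon+\ln\frac1\delta\Big)\Big)$$

examples. In [9] the sample is drawn i.i.d. from the average of the tasks. In that case neither invariance nor relatedness is needed. We regard (task, point) as the input of a single task, and let $b$ depend on both. Then (6) bounds the average excess error over the tasks, for arbitrary private factors.

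### 4.3. Unknown Noise Rate

The examples from which the target learns its private factor can also select $\eta$.

**Corollary 1** Assume random classification noise with unknown $\eta\le1/4$. Let $\mathcal B$ have VC-dimension at most $v\ge1$, and suppose the target has $n\ge v$ further examples. One can output a classifier $\hat h$ such that, with probability at least $1-2\delta$,

$$Er(\hat h)-\eta\ \lesssim\ \sqrt{\Gamma_\delta}+(\eta\Gamma_\delta)^{1/3}+\frac{v\ln(2en/v)+\ln(m_1/\delta)}n .$$

**Proof** For every multiple $\eta'$ of $1/m_1$ in $[0,1/4]$, run the cascade with $\eta'$ and $\lambda=\min\{1,\sqrt{\Gamma_\delta}+(\eta'\Gamma_\delta)^{1/3}\}$. Call the output $\hat a_{\eta'}$. For the largest grid point $\eta'\le\eta$, the $(\eta',\beta)$-condition holds with $\beta=L/m_1\le\Gamma$. Theorem 1 then bounds the excess error of $\hat a_{\eta'}b^*$ by the first two terms.

Let $\hat h$ be the ERM, on the new examples, over all products $\hat a_{\eta'}b$ with $b\in\mathcal B$. This class has at most $m_1(2en/v)^v$ patterns on $2n$ points. Apply Lemma 7 of the Appendix. □

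## 5. Optimality of the Cascade

### 5.1. A Hard Hierarchy

Fix $\eta\le1/4$, $\beta\ge0$, the task sets, and the number of examples from each task. Assume $2\le d_l\le m_l$, and let no task have more than $k$ examples. Fix $0<\epsilon\le\rho/3$ and an integer

$$v\ge\max\{k\epsilon,\ \log_2(200m_1)\}. \tag{8}$$

We are in *case A* if $\epsilon^3\le(\eta+\epsilon)\Gamma$, and in *case B* otherwise. In case B, $\epsilon$ exceeds both $\sqrt\Gamma$ and $(\eta\Gamma)^{1/3}$, so (1) forces $\epsilon^2\le\beta$.

Let $M=2^{15}$ and $p_l=\lfloor d_l/2\rfloor\ge d_l/3$. Let $q_l$ be the power of two with

$$\frac{M\Gamma}{\epsilon\gamma_l}\le q_l<\frac{2M\Gamma}{\epsilon\gamma_l},\qquad\text{and put}\qquad\theta=\sum_l\frac1{q_l}\in\Big(\frac\epsilon{2M},\frac\epsilon M\Big].$$

**Classes.** Let $U_l=[p_l]\times\mathbb F_{q_l}^2$, a union of $p_l$ planes. The domain is $U_1\times\dots\times U_L\times\mathbb F_Q^2$, with points $(u,w,z)$, where $Q$ is a sufficiently large prime.

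Let $\Xi_l$ be the additive group of $p_l$-tuples of affine maps of $\mathbb F_{q_l}$. An element $\xi\in\Xi_l$ selects one line in each plane:

$$C_\xi=\{(j,t,t'):t'=\xi_j(t)\}.$$

This is a $1/q_l$ fraction of $U_l$. Let $\mathcal A_l$ consist of the functions $a_\xi=\mathbf 1[u_l\notin C_\xi]$. Two points lie on at most one line, so the VC-dimension of $\mathcal A_l$ is at most $2p_l\le d_l$.

Let $\mathcal B$ consist of the functions $b_\pi=\mathbf 1[z=\pi(w)]$, where $\pi$ is a polynomial of degree less than $v$. By interpolation, $\mathcal B$ has VC-dimension $v$.

The group $\Xi_l$ acts on $U_l$ by $(j,t,t')\mapsto(j,t,t'+\xi_j(t))$. Let $\mathcal F_l$ be generated by $\Xi_{l+1},\dots,\Xi_L$ and the maps $z\mapsto z+\pi(w)$. Each class is thus a single orbit, as in [9].

**Distributions.** Given $\xi=(\xi^1,\dots,\xi^L)$ and $\pi$, put $a_l^*=a_{\xi^l}$, $h^*=a^*b_\pi$ and $H=\{u:a^*(u)=0\}$. An example is drawn as follows.

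1. Draw $u$ and $w$ uniformly and independently.
2. If $u\in H$, set $s=1$. Otherwise draw $s\sim\mathrm{Ber}(\theta)$. The bit $s$ is hidden.
3. If $s=1$, set $z=\pi(w)$. Otherwise draw $z$ uniformly from the other values.
4. Let $y$ be $h^*$ flipped with probability $\eta$. In case B only, if $u\in H$, draw instead $y\sim\mathrm{Ber}(\eta_1)$, where $\eta_1=\eta+\theta(1-2\eta)$.

Off $H$ we have $P(y=1\mid u)=\eta_1$. On $H$ this probability is $\eta$ in case A and $\eta_1$ in case B.

Case A is random classification noise. In case B we have $r\ge\eta$ and $\sum_l\nu(\{a^*_l=0\})\le\theta^2\le\beta$. In both cases the $(\eta,\beta)$-condition holds, $h^*$ is the Bayes classifier, and $|2r-1|\ge1/4$.

**Prior.** The target's $\xi$ is uniform. Task $i$ copies $\xi^l$ whenever $i\in\mathcal T_l$, and draws its other components independently and uniformly. Every task draws an independent uniform polynomial. Each outcome satisfies Definition 1.

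### 5.2. Lower Bound

An $\mathcal F_L$-invariant output $\hat a$ does not depend on $z$. Put $\varphi(u)=\mathbb E_w\hat a(u,w)$ and, for the target's $H$,

$$Z=\mathbb E_u\big[\varphi\,\mathbf 1_H+\theta(1-\varphi)\mathbf 1_{H^c}\big]\in[0,2\theta].$$

**Lemma 3** $\Delta(\hat a)\ge Z/16$.

**Proof** For the target's polynomial, $\mu(\hat ab_\pi\ne h^*)=Z$. Any other polynomial $\pi'$ agrees with $\pi$ at fewer than $v$ points, so

$$\mu(\hat ab_{\pi'}\ne h^*)\ge\theta(1-\theta)(1-v/Q)\ge\theta/2\ge Z/4 .$$

Now use $|2r-1|\ge1/4$. □

The random polynomials hide the bits $s$, as in Shamir's secret sharing [12]. The *ideal experiment* is the one in which the coordinates $(w,z)$ of all examples are replaced by independent uniform pairs.

**Lemma 4** The joint laws of $\xi$ and the data in the real and ideal experiments are within total variation $1/100$.

**Proof** We have $\Pr(s=1)\le2\theta$. By (8), a task has more than $v$ examples with $s=1$ with probability at most $(2ek\theta/v)^v\le2^{-v}\le1/(200m_1)$. At most $m_1$ tasks supply examples. The values $w$ are all distinct except with probability at most $m_1^2/Q$. Making $z$ independent and uniform whenever $s=0$ changes the law by at most $m_1/Q$.

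Outside these exceptions, each polynomial is evaluated at no more than $v$ distinct points. Its values there are independent and uniform. Taking $Q\ge400m_1^2$ completes the proof. □

In the ideal experiment, $\hat a$ is a randomized function of the list $\mathcal D$ of pairs $(u,y)$. Write $I$ for mutual information and $\Lambda_l=\ln(em_l/d_l)$.

**Lemma 5** For every level $l$,

$$\frac{I(\xi^l;\mathcal D)}{p_l}+\ln2\le\frac18\ln\frac{q_l}{16}. \tag{9}$$

**Proof** In case B the information is zero, and $q_l\ge M$ suffices.

In case A we have $\epsilon\le\Gamma^{1/3}$. Since $\gamma_l\le2\sqrt{d_l/m_l}$, it follows that $q_l\ge M\gamma_l^{-1/3}\ge\frac M2(m_l/d_l)^{1/6}$. Hence $\ln(q_l/16)\ge8\ln2+\Lambda_l/6$, and it is enough to show

$$I(\xi^l;\mathcal D)\le p_l\Lambda_l/48. \tag{10}$$

Condition on all other draws of the prior. They are independent of $\xi^l$, so this does not decrease the information. The conditional information is at most the expected divergence to any reference law which does not involve $\xi^l$. We take the law of $\mathcal D$ with $C_{\xi^l}$ replaced by the empty set.

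Only the $m_l$ examples of $\mathcal T_l$ contribute. Each contributes at most $\mathrm{kl}(\eta,\eta_1)/q_l$, where $\mathrm{kl}$ is the Bernoulli divergence. Since $\eta_1-\eta\le\epsilon$ and $x^2/(\eta+x)$ is increasing,

$$\mathrm{kl}(\eta,\eta_1)\le\frac{(\eta_1-\eta)^2}{\eta_1(1-\eta_1)}\le\frac{2\epsilon^2}{\eta+\epsilon}\le\frac{2\Gamma}\epsilon .$$

Therefore $I(\xi^l;\mathcal D)\le2m_l\gamma_l/M\le6p_l\Lambda_l/M$, which implies (10). □

**Lemma 6** If (9) holds at every level, then $\mathbb EZ\ge\theta(\frac34-\frac32\theta)$ in the ideal experiment.

**Proof** Fix a level $l$ and a plane $j$, and write $q=q_l$. Let $g(t,t')=\mathbb E_u[\varphi\mid u_l=(j,t,t')]$, and let $\bar g$ be its mean over the plane. For an affine map $\zeta$, put $g[\zeta]=\frac1q\sum_tg(t,\zeta(t))$.

If $\zeta$ is uniform and independent of $g$, its values are uniform and pairwise independent. Given $g$, the variable $g[\zeta]$ then has mean $\bar g$ and variance at most $1/(4q)$. By Chebyshev's inequality, $\Pr(g[\zeta]<\bar g-\frac18)\le16/q$.

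We now apply the data processing inequality to this event, as in the proof of Fano's inequality:

$$\Pr\Big(g[\xi^l_j]<\bar g-\frac18\Big)\le\frac{I(\xi^l_j;\mathcal D)+\ln2}{\ln(q/16)} .$$

The $\xi^l_j$ are independent, so $\sum_jI(\xi^l_j;\mathcal D)\le I(\xi^l;\mathcal D)$. By (9), these probabilities average to at most $1/8$ over $j$. With $\Phi=\mathbb E\,\mathbb E_u\varphi$, we obtain

$$\mathbb E\,\mathbb E_u\big[\varphi\,\mathbf 1[u_l\in C_{\xi^l}]\big]\ge(\Phi-\tfrac14)/q_l .$$

The coordinates $u_l$ are independent, so Bonferroni's inequality gives $\mathbb E\,\mathbb E_u[\varphi\mathbf 1_H]\ge\theta(\Phi-\frac14)-\theta^2/2$. Also $\mathbb E\,\mathbb E_u[(1-\varphi)\mathbf 1_{H^c}]\ge1-\Phi-\theta$. Substituting both bounds into $Z$ cancels $\Phi$ and gives the claim. □

**Theorem 2** Let $\eta\le1/4$, $\beta\ge0$ and $2\le d_l\le m_l$, and let each task have at most $k$ examples. For every $0<\epsilon\le\rho/3$ and every integer $v$ satisfying (8), there are classes and groups as in Definition 1, with $\mathcal B$ of VC-dimension $v$, such that every learner has

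$$\mathbb E\,\Delta(\hat a)\ge2^{-21}\epsilon$$

for some tasks satisfying Definition 1 and the $(\eta,\beta)$-condition. If $\beta=0$, these tasks have random classification noise.

**Proof** By Lemmas 4–6 and $Z\le2\theta$, the real experiment has $\mathbb EZ\ge\theta(\frac34-\frac32\theta-\frac1{50})\ge\theta/2$. Lemma 3 gives $\mathbb E\Delta\ge\theta/32\ge\epsilon/(64M)$ on average over the prior, and hence for some outcome of the prior. □

Taking $\epsilon=\rho/3$, Theorems 1 and 2 show that the worst-case minimax error is $\Theta(\rho)$. This holds for every depth and every allocation of examples to tasks.

### 5.3. The Role of Optimality-Preservation

The proof of Theorem 2 in [9] applies the realizable ERM bound to the pooled task, which is in general not realizable. With the agnostic bound in its place, (2) yields $O(d/\epsilon^2)$ examples. The next theorem shows that no learner improves this exponent.

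**Theorem 3** Let $L=1$, $2\le d\le m$ and $\gamma=d\ln(em/d)/m$. There is a family of noise-free factored hierarchies satisfying (2), with a shared class of VC-dimension $O(d\ln(em/d))$, on which every learner with $m$ examples has worst-case $\mathbb E\,\Delta(\hat a)\gtrsim\sqrt\gamma$.

**Proof** Use Section 5.1 with $\eta=\beta=0$ and $\epsilon=\sqrt\gamma/3$. The group $\Xi_1$ is a vector space over $\mathbb F_2$. Add to the domain all pairs $(\chi,\sigma)$, where $\chi$ is an $\mathbb F_2$-linear functional on $\Xi_1$ and $\sigma\in\mathbb F_2$. On the new points put $a_\xi=\mathbf 1[\sigma\ne\chi(\xi)]$ and $b_\pi=0$, and let $\mathcal F_1$ act trivially. The VC-dimension is at most $\log_2|\Xi_1|\le d\log_2q_1=O(d\ln(em/d))$.

With probability $1/2$, draw an example as before. Otherwise draw $\chi$ uniformly, let $\sigma=\chi(\xi)$ with probability $\frac12+\theta$, and put $y=0$. The labels equal $a_\xi b_\pi$.

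Let $\xi'\ne\xi$. On the new part, $a_\xi$ and $a_{\xi'}$ have conditional errors $\frac12-\theta$ and $\frac12$. On the old part they accept equal mass and $a_\xi$ accepts all positives, so $a_\xi$ is no worse. Hence $Er(a_{\xi'})-Er(a_\xi)\ge\theta/2$. On the other hand, $Er(a_\xi b_\pi)=0$ and $Er(a_{\xi'}b_\pi)\le\mu(b_\pi=1)\le\theta$. This proves (2).

Include the new examples in $\mathcal D$, and let the reference law in Lemma 5 make $\sigma$ uniform. The information bound grows by at most $4m\theta^2\le3p_1\Lambda_1/M^2$, so (10) still holds. Lemmas 4 and 6 are unchanged, and the bound of Lemma 3 is halved. Thus $\mathbb E\Delta\ge2^{-22}\epsilon$. □

For $d=2$ this gives error $\Omega(\sqrt{\ln m/m})$, whereas the rate stated in [9] would give $O(\ln^2m/m)$.

### 5.4. The Role of Task Size

A large task can learn its own private factor, and joint ERM [1, 3] then applies. Theorem 2 shows that there is essentially no regime between pooling and joint learning.

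**Theorem 4** Let $L=1$, with random classification noise of known rate $\eta\le1/4$. Suppose that $n$ tasks have $k$ examples each, $m=nk$, $2\le d\le m$ and $\log_2(200m)\le v\le k$. Let $R$ be the minimax value of $\mathbb E\Delta$, in the worst case over shared classes of VC-dimension at most $d$ and private classes of VC-dimension at most $v$. Then

$$\min\Big\{\rho,\frac vk\Big\}\ \lesssim\ R\ \lesssim\ \min\Big\{\rho,\ \gamma_1+\frac vk\ln\frac{ek}v\Big\}.$$

**Proof** The lower bound is Theorem 2 with $\epsilon=\min\{\rho/3,v/k\}$. The bound $R\lesssim\rho$ is Theorem 1.

For the remaining bound, draw $\lfloor m/6\rfloor$ task indices independently and uniformly, and take a fresh example from the task of each draw. With unlimited supplies this would be an i.i.d. sample of triples $(i,x,y)$. Some task runs out of examples with probability at most $n(e/6)^k\le1/k$.

Run ERM over the functions $(i,x)\mapsto a(x)b_i(x)$, with $a\in\mathcal A_1$ and $b_i\in\mathcal B$. This class contains the Bayes classifier. By Sauer's lemma it has at most $(em/d)^d(ek/v)^{nv}$ patterns on $m$ points. Lemma 7 with $\delta=1/m$ bounds the expected average excess error by $O(\gamma_1+\frac vk\ln\frac{ek}v)$.

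By Definition 1, the error of $\hat a\hat b_i$ on task $i$ equals $Er(\hat ab)$ for some $b\in\mathcal B$. Hence $\Delta(\hat a)$ is at most this average excess error. □

In the range of Theorem 4, consider a small target error $\epsilon$, and let $c,c'$ be suitable absolute constants. If $k\le cv/\epsilon$, the total number of examples needed is $\Theta(d(\eta+\epsilon)\epsilon^{-3}\ln(1/\epsilon))$, the same as with one example per task. If $k\ge c'v\epsilon^{-1}\ln(1/\epsilon)$, then $m\ge c'd\epsilon^{-1}\ln(1/\epsilon)$ suffices, and the rate stated in [9] is recovered without optimality-preservation.

## 6. Appendix

### 6.1. ERM under Random Classification Noise

The following bound is standard. We include its short proof.

**Lemma 7** Let the labels be $h^*$ flipped independently with probability $\eta\le1/4$. Let $\hat h$ be an ERM over a class $\mathcal H$ on $n$ i.i.d. examples. With probability at least $1-\delta$,

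$$Er(\hat h)-\eta\ \le\ 3\inf_{h\in\mathcal H}\big(Er(h)-\eta\big)+\frac{128}n\ln\frac{16\,\Pi_{\mathcal H}(2n)}\delta .$$

**Proof** Let $p^+$ and $p^-$ be the probabilities of $\{h\ne y=h^*\}$ and $\{h=y\ne h^*\}$. The excess error of $h$ is $p^+-p^-$. Since $p^+\ge3p^-$, we have $p^++p^-\le2(p^+-p^-)$.

Apply Lemma 1 to all these events, with $\kappa=1/4$ and $\alpha=\frac4n\ln(16\Pi_{\mathcal H}(2n)/\delta)$. For every $h$, the empirical excess error over $h^*$ then differs from the true one by at most $\frac12(p^+-p^-)+8\alpha$. Comparing $\hat h$ with any $h\in\mathcal H$ gives the claim. □
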